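\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bS}{\mathbf S}
\newcommand{\bw}{\mathbf w}
\newcommand{\GAP}{\mathrm{GAP}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Error exponents and learned spectra of fully convolutional neural networks with time series input}
\author{Claude}
\date{Autonomous unpublished manuscript}
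\maketitle

\begin{abstract}
We study how fast the test error of a trained fully convolutional network (FCN) with global average pooling (GAP) decays with the length of the time series. For a broad class of non-Gaussian processes, the architecture can approach the Bayes error exponent. Standard training, by cross-entropy with weight decay, can lose all of this exponent. For Gaussian classes, long first-layer filters and any depth, we show that the power spectrum of the trained filters is determined by an explicit water-filling problem. For generic ARMA classes and a subexponential number of training series, this spectrum collapses onto finitely many frequencies, and the error exponent tends to zero as the filters grow. We then propose to interchange the loss and the pooling during training and to clip the learned score. With this change, one training series per class suffices to approach the Bayes exponent.
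\end{abstract}

\section{Introduction}

The accuracy of a neural network depends on which functions its architecture can express and on which of them training selects. In time series classification, a standard architecture is the fully convolutional network (FCN) with global average pooling (GAP) \cite{WYO}. It computes a score on each short window of the series and averages these scores over time.

Betken, Micali and Schmidt-Hieber \cite{BMS} proved that, for fixed parameters and linear process input, this average is asymptotically Gaussian as the length $n$ of the series grows. Their motivation was to understand the inductive bias of such networks. Two obstacles separate their theorem from a statement about classification. First, a misclassification requires a deviation of order one, whereas the central limit theorem describes deviations of order $n^{-1/2}$. Second, the parameters are learned. They point out that a statement which accounts for the training data is considerably more difficult.

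This paper addresses both obstacles. The smallest possible misclassification probability decays like $e^{-nC}$, and we ask how much of the exponent $C$ a trained FCN obtains. Theorem~\ref{thm:bayes} shows that the averaging itself loses nothing: for noisy, possibly nonlinear and non-Gaussian short memory processes, window averages have exponents arbitrarily close to $C$.

Our main result, Theorem~\ref{thm:main}, describes what standard training does with this capacity. For Gaussian classes and long first-layer filters, it identifies the power spectrum of the first layer of a trained ReLU network. This spectrum does not depend on the depth or the widths. It lives on the band of frequencies where the amplitudes of the two classes differ most, and the information outside this band is lost. For generic ARMA classes, the band has positive length only if the number $N$ of training series is exponential in $n$. For some autoregressive classes, the test error is no better than $1/N$, up to a factor $e^{\varepsilon n}$, while the Bayes error is exponentially smaller.

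The cause is that the loss is applied after pooling. Theorem~\ref{thm:window} shows that if the same loss is applied before pooling and the learned score is clipped, then a single series per class gives an exponent arbitrarily close to $C$.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector or an array, and $\Lip(g)$ for the Euclidean Lipschitz constant. Set $\sigma(z)=\max\{z,0\}$, $\ell(z)=\log(1+e^{-z})$ and $[z]_B=\max\{-B,\min\{z,B\}\}$. For a function on $[0,\pi]$, let $\langle h\rangle=\pi^{-1}\int_0^\pi h$ and let $\|h\|_\infty$ be the essential supremum of $|h|$. The classes $j\in\{0,1\}$ have labels $y_j=2j-1$ and laws $\P_j$. The abbreviation w.h.p.\ means with probability tending to one as $n\to\infty$.

\section{Error exponents for sliding window averages}\label{sec:exp}

\begin{assumption}\label{ass:general}
In class $j$, the real-valued input process is
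\[
X_t=\Phi_j\big((Z_{t-i})_{i\in\mathbb Z}\big)+\tau G_t .
\]
Here $\tau>0$, the $Z_t$ are i.i.d.\ and sub-Gaussian with a law that may depend on $j$, and the $G_t$ are i.i.d.\ standard normal and independent of $(Z_t)$. Moreover, $|\Phi_j(z)-\Phi_j(z')|\le\sum_i\alpha_i|z_i-z_i'|$ with $\alpha_i\ge0$ and $\sum_i\alpha_i<\infty$.
\end{assumption}

This includes the scalar linear processes of \cite{BMS} if their innovations are sub-Gaussian and an arbitrarily small observation noise is added. The innovations may be discrete, and the filter need not be invertible.

Let $\bX=(X_1,\ldots,X_n)$ have density $p_{j,n}$ in class $j$. For $g:\R^K\to\R$ and $\bx\in\R^n$, with $x_t=0$ for $t>n$, define
\[
\GAP_g(\bx)=\frac1n\sum_{t=1}^ng(x_t,\ldots,x_{t+K-1}),\qquad
\err_n(g)=\frac12\sum_{j=0}^1\P_j\big(y_j\GAP_g(\bX)\le0\big).
\]
No classifier has an error below the Bayes error $e_n^*=\frac12\int\min\{p_{0,n},p_{1,n}\}$.

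\begin{theorem}\label{thm:bayes}
Under Assumption~\ref{ass:general}, the limit $C=-\lim_n n^{-1}\log e_n^*$ exists and is finite. For every $\varepsilon>0$, there are $K$ and a bounded continuous $g:\R^K\to\R$ such that $\err_n(g)\le e^{-n(C-\varepsilon)}$ for all large $n$.
\end{theorem}

In particular, for these stationary classes the weighted pooling of \cite{BMS} cannot improve on the best exponent of ordinary pooling. For Gaussian classes, the exponent can be split by frequency.

\begin{assumption}\label{ass:gauss}
In class $j$, the input is a centered stationary Gaussian process with absolutely summable autocovariances $\gamma_j(h)$. The spectral densities $f_j(\omega)=\sum_h\gamma_j(h)e^{\mathrm ih\omega}$ are strictly positive, and $f_0\ne f_1$.
\end{assumption}

Assumption~\ref{ass:gauss} implies Assumption~\ref{ass:general} with linear $\Phi_j$ and Gaussian $Z_t$. Indeed, for $\tau^2<\min_{j,\omega}f_j(\omega)$, the Wiener--L\'evy theorem shows that $(f_j-\tau^2)^{1/2}$ has summable Fourier coefficients. For a Borel set $A\subset[0,\pi]$, the Chernoff information in the band $A$ is
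\begin{equation}\label{eq:CA}
C(A)=\max_{0\le s\le1}\frac12\Big\langle\mathbf 1_A\log\frac{sf_0+(1-s)f_1}{f_0^sf_1^{1-s}}\Big\rangle .
\end{equation}
The identity $C=C([0,\pi])$ is classical; see \cite{KST} and the end of Appendix~\ref{app:bayes}.

\section{Trained fully convolutional networks}\label{sec:fcn}

We use the ReLU networks of \cite{BMS} without residual connections.

\begin{definition}[FCN with $L$ layers, filter widths $k_1,\ldots,k_L$ and layer widths $m_1,\ldots,m_L$]
Let $\mathbf H^{(0)}_t=x_t$, $m_0=1$, and
\[
\mathbf H^{(l)}_t=\sigma\Big(\mathbf b^{(l)}+\sum_{h=0}^{k_l-1}W_h^{(l)}\mathbf H^{(l-1)}_{t+h}\Big),\qquad W^{(l)}_h\in\R^{m_l\times m_{l-1}},\quad l=1,\ldots,L.
\]
The receptive field is $K=1+\sum_l(k_l-1)$. The local score is $g_\theta(x_t,\ldots,x_{t+K-1})=b+\mathbf a^\top\mathbf H_t^{(L)}$, where $\theta$ collects all weights and biases. The logit of the network is $\GAP_{g_\theta}(\bx)$.
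\end{definition}

We observe independent training series $\bX^{j,1},\ldots,\bX^{j,N}$ of length $n$ from each class $j$. Standard training minimizes the cross-entropy loss with weight decay,
\begin{equation}\label{eq:pooled}
\frac1{2N}\sum_{j,i}\ell\big(y_j\GAP_{g_\theta}(\bX^{j,i})\big)+\lambda\,\Omega(\theta),\qquad
\Omega(\theta)=\|\mathbf a\|^2+\sum_{l=1}^L\|W^{(l)}\|^2 .
\end{equation}
Biases are not penalized. A \emph{trained network} is any measurable choice $\wh\theta$ whose objective is within a factor $1+1/n$ of the infimum. We let $N=N_n\ge1$ and $\lambda=\lambda_n\to0$, and assume that
\[
R=\lim_n\frac{\log N_n}n,\qquad\rho=\lim_n\frac{\log(1/\lambda_n)}n
\]
exist in $[0,\infty]$. Set $r=\min\{R,\rho\}$. Put $\beta=1/\rho$ if $r>0$, and $\beta=0$ if $r=0$. Every sample size that is polynomial in $n$ gives $r=0$, whatever the weight decay.

Let $\bw_1,\ldots,\bw_{m_1}\in\R^{k_1}$ be the filters of the first layer. Their \emph{power spectrum} is the probability measure
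\[
\mu_\theta(d\omega)=\frac1{\|W^{(1)}\|^2}\sum_{i=1}^{m_1}\Big|\sum_{h}w_{i,h}e^{\mathrm ih\omega}\Big|^2\,\frac{d\omega}\pi\qquad\text{on }[0,\pi].
\]
To describe it, introduce the amplitudes $u_j=\sqrt{f_j}$ and their gap $\Delta=|u_1-u_0|$. Let $\mathcal V$ be the set of positive measurable functions on $[0,\pi]$ that are bounded away from $0$ and $\infty$, modulo null sets. For $v\in\mathcal V$, define
\[
I_j(v)=\langle\iota(v/u_j)\rangle,\qquad\iota(z)=\tfrac12(z^2-1)-\log z.
\]
This is the Kullback--Leibler divergence per observation of the Gaussian process with spectral density $v^2$ from class $j$. Consider the problem
\begin{equation}\label{eq:WF}\tag{WF}
\text{maximize}\quad\frac{2-\beta I_0(v_0)-\beta I_1(v_1)}{\|v_1-v_0\|_\infty}\quad\text{over }v_0,v_1\in\mathcal V\text{ with }I_0(v_0)\le r,\ I_1(v_1)\le r.
\end{equation}

\begin{lemma}\label{lem:WF}
If $r<C$, then \eqref{eq:WF} has a unique solution $(v_0^*,v_1^*)$. Both functions lie between $u_0$ and $u_1$, and
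\[
|v_1^*-v_0^*|=\min\{\Delta,\Delta_*\},\qquad\text{where }\Delta_*=\|v_1^*-v_0^*\|_\infty>0.
\]
Wherever $v_0^*\neq u_0$, we have $v_1^*-v_0^*=\Delta_*\operatorname{sgn}(v_0^*-u_0)$. If $r>0$, this happens on a set of positive measure. If $r=0$, then $\Delta_*=\max\Delta$.
\end{lemma}

Thus the solution cuts off the amplitude gap at a constant level, as in water-filling. Define the \emph{active band} and, for $r>0$, a probability measure on it by
\[
A_*=\{\Delta\ge\Delta_*\},\qquad\mu_*(d\omega)\propto\Big|\frac{v_0^*(\omega)}{f_0(\omega)}-\frac1{v_0^*(\omega)}\Big|\,d\omega .
\]

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:gauss} holds and $r<C$. For every $\varepsilon>0$, there are $k_*$ and $m_*$, depending only on $f_0,f_1,R,\rho,\varepsilon$, with the following property. Fix any depth and any filter widths with $k_1\ge k_*$. Take any layer widths, possibly depending on $n$, with $m_1\ge m_*$. Then a trained network satisfies the following w.h.p.
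\begin{enumerate}
\item[(i)] Its power spectrum obeys $\mu_{\wh\theta}\{\Delta<\Delta_*-\varepsilon\}\le\varepsilon$. If $r>0$, then also
\[
\sup_{0\le\omega\le\pi}\big|\mu_{\wh\theta}[0,\omega]-\mu_*[0,\omega]\big|\le\varepsilon .
\]
\item[(ii)] Its test error obeys
\[
e^{-n(C(A_*)+\varepsilon)}\le\err_n(g_{\wh\theta})\le e^{-n(r-\varepsilon)} .
\]
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:main}. The idea is as follows. The training set contains series of class $j$ that resemble the Gaussian process with amplitude $v$ whenever $I_j(v)<r$. The network has to separate all of them with small weights. Lemma~\ref{lem:spectral} bounds how far a ReLU network of any depth can separate two amplitudes, in terms of their distance in $L^2(\mu_\theta)$. A bank of band-pass filters asymptotically attains this bound, including its constant, and also handles the remaining atypical training series. The trained network must therefore nearly attain equality, which determines its spectrum.

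\section{Applying the loss before the GAP layer}\label{sec:window}

The objective \eqref{eq:pooled} sees only one number from each series, and this number concentrates as $n$ grows. We propose to interchange the loss and the pooling, that is, to minimize
\begin{equation}\label{eq:window}
\frac1{2N}\sum_{j,i}\GAP_{\ell(y_jg_\theta)}(\bX^{j,i})+\lambda\,\Omega(\theta).
\end{equation}
This requires the same forward pass as \eqref{eq:pooled}. At test time, the local score is clipped and then pooled. The result is again an FCN, because $[z]_B=\sigma(z+B)-\sigma(z-B)-B$.

\begin{theorem}\label{thm:window}
Under Assumption~\ref{ass:general}, there is $B_0$ such that the following holds for all $B\ge B_0$ and $\varepsilon>0$. Fix any depth and filter widths with a sufficiently large receptive field $K$. Then take sufficiently large layer widths and a sufficiently small fixed $\lambda>0$. There are $c_0>0$ and $n_0$ such that for all $n\ge n_0$ and $N\ge1$, with probability at least $1-2e^{-c_0Nn}$, every $\theta$ within $\lambda$ of the infimum of \eqref{eq:window} satisfies
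\[
\err_n\big([g_\theta]_{BK}\big)\le e^{-n(C-\varepsilon)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:rest}. For $N=1$, the bound holds w.h.p., and a diagonal argument extends this to $\lambda_n\to0$ sufficiently slowly. For any fixed $N\ge C/c_0$, the unconditional error, averaged over the training data as well, is at most $3e^{-n(C-\varepsilon)}$.

\section{Examples}\label{sec:examples}

In all of the following examples, \eqref{eq:window} reaches the exponent $C-\varepsilon$ with $N=1$ once the receptive field and the widths are large. We compare this with standard training. A useful family is
\begin{equation}\label{eq:AR}
f_j(\omega)=\nu_j^2\,|1-\vartheta e^{\mathrm i\omega}|^{-2p},\qquad0<\nu_0<\nu_1,\quad0<\vartheta<1.
\end{equation}
These are AR($p$) processes that differ in their innovation variance. By \eqref{eq:CA}, their Bayes exponent $C>0$ depends only on $\nu_1/\nu_0$, and $C(A)=C\langle\mathbf 1_A\rangle$.

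\begin{corollary}\label{cor:ex}
In the setting of Theorem~\ref{thm:main}, let $\varepsilon>0$. Each of the following holds w.h.p., at every depth, once $k_1$ and $m_1$ are large enough.
\begin{enumerate}
\item[(a)] Suppose that the classes are ARMA processes, $u_1-u_0$ is not constant, and $r=0$. Then $\err_n(g_{\wh\theta})\ge e^{-\varepsilon n}$, and $\mu_{\wh\theta}$ has mass at least $1-\varepsilon$ within distance $\varepsilon$ of the finitely many maximizers of $\Delta$.
\item[(b)] Suppose that the classes have the same variance. For each choice of $R,\rho$ with $r<C$, we have $\err_n(g_{\wh\theta})\ge e^{-nC'}$, where $C'<C$ does not depend on the architecture.
\item[(c)] For \eqref{eq:AR}, with $p$ sufficiently large in terms of $\nu_0,\nu_1,\vartheta,r,\varepsilon$,
\[
e^{-\varepsilon n}\le\frac{\err_n(g_{\wh\theta})}{\max\{1/N_n,\lambda_n\}}\le e^{\varepsilon n}.
\]
\end{enumerate}
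\end{corollary}

By (b), when the classes are standardized and the filters are long, standard training needs about $1/e_n^*$ series, on the exponential scale, to reach the Bayes exponent. Strong serial dependence makes the exponent small for short filters too, such as the widths $(8,5,3)$ used in \cite{BMS,WYO}.

\begin{proposition}\label{prop:AR}
Consider \eqref{eq:AR} with $p=1$, and let $r=0$. For every $\varepsilon>0$, there is $\vartheta_0<1$ such that for all $\vartheta\in(\vartheta_0,1)$ and every choice of depth, filter widths and layer widths, w.h.p.\ $\err_n(g_{\wh\theta})\ge e^{-\varepsilon n}$.
\end{proposition}

\section{Related literature}

The optimal exponent for i.i.d.\ observations is due to Chernoff \cite{Che}. Its spectral form is used in the discriminant analysis of time series \cite{KST}. Gutman \cite{Gut} obtained optimal exponents from training sequences for finite-alphabet Markov sources, and \cite{RR} gives consistent classifiers for ergodic processes. For neural classifiers, the closest work is \cite{Bra}. It derives large deviation rates from the cumulant generating function of a given learned statistic, including averages of learned scores of i.i.d.\ observations. Our results describe which statistic training selects, and compare it with the optimum.

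Frequency sparsity of linear convolutional networks was established in \cite{GLSS}; see also \cite{PLG}. The first-layer energy profile of a linear network with GAP is computed in \cite{CW}. For ReLU networks with weight decay, \cite{WJ} finds a frequency bottleneck in the middle layers at large depth. Theorem~\ref{thm:main} treats nonlinear networks of any fixed depth and links their spectrum to the sample size and the test error. Its proof uses the known relation between weight decay, products of layer norms and margins \cite{NTS,WLLM}. Identifying learned features from the equality case of a margin bound is also the strategy of \cite{Mor}.

Efron \cite{Efr} showed that logistic regression loses efficiency against Gaussian discriminant analysis when the classes are well separated. Pooling a long series creates such a separation. Training on short crops is an established practice \cite{CCC,Sch}, and \eqref{eq:window} is a dense version of it. Our contribution there is the optimality theorem and the exponential separation from \eqref{eq:pooled}.

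Several questions remain open. We study near-minimizers of the objectives, and do not analyze gradient descent, batch normalization or residual connections. Theorem~\ref{thm:main} requires Gaussian classes. Its two error bounds have matching exponents in Corollary~\ref{cor:ex}(a) and (c), but we do not determine the exact exponent in general.

\begin{thebibliography}{99}\small
\bibitem{BMS} A. Betken, G. Micali, J. Schmidt-Hieber. Central limit theorems for the outputs of fully convolutional neural networks with time series input. arXiv:2603.29612, 2026.
\bibitem{Bra} P. Braca, L. M. Millefiori, A. Aubry, S. Marano, A. De Maio, P. Willett. Statistical hypothesis testing based on machine learning: large deviations analysis. arXiv:2207.10939, 2022.
\bibitem{Che} H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23, 1952.
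\bibitem{CW} R. Chowers, Y. Weiss. What do CNNs learn in the first layer and why? A linear systems perspective. arXiv:2206.02454, 2022.
\bibitem{CCC} Z. Cui, W. Chen, Y. Chen. Multi-scale convolutional neural networks for time series classification. arXiv:1603.06995, 2016.
\bibitem{Efr} B. Efron. The efficiency of logistic regression compared to normal discriminant analysis. \emph{J. Amer. Statist. Assoc.} 70, 1975.
\bibitem{Gray} R. M. Gray. Toeplitz and circulant matrices: a review. \emph{Found. Trends Commun. Inf. Theory} 2, 2006.
\bibitem{GNS} R. M. Gray, D. L. Neuhoff, P. C. Shields. A generalization of Ornstein's $\bar d$ distance with applications to information theory. \emph{Ann. Probab.} 3, 1975.
\bibitem{GS} U. Grenander, G. Szeg\H o. \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.
\bibitem{GLSS} S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Implicit bias of gradient descent on linear convolutional networks. \emph{NeurIPS}, 2018.
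\bibitem{Gut} M. Gutman. Asymptotically optimal classification for multiple tests with empirically observed statistics. \emph{IEEE Trans. Inform. Theory} 35, 1989.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{Hor} K. Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks} 4, 1991.
\bibitem{KST} Y. Kakizawa, R. H. Shumway, M. Taniguchi. Discrimination and clustering for multivariate time series. \emph{J. Amer. Statist. Assoc.} 93, 1998.
\bibitem{Kon} A. Kontorovich. Concentration in unbounded metric spaces and algorithmic stability. \emph{ICML}, 2014.
\bibitem{Mor} D. Morwani, B. Edelman, C.-A. Oncescu, R. Zhao, S. Kakade. Feature emergence via margin maximization: case studies in algebraic tasks. \emph{ICLR}, 2024.
\bibitem{NTS} B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.
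\bibitem{PLG} H. Pinson, J. Lenaerts, V. Ginis. Linear CNNs discover the statistical structure of the dataset using only the most dominant frequencies. arXiv:2303.02034, 2023.
\bibitem{RR} D. Ryabko, B. Ryabko. Nonparametric statistical inference for ergodic processes. arXiv:0804.0510, 2008.
\bibitem{Sch} R. T. Schirrmeister et al. Deep learning with convolutional neural networks for EEG decoding and visualization. \emph{Hum. Brain Mapp.} 38, 2017.
\bibitem{WYO} Z. Wang, W. Yan, T. Oates. Time series classification from scratch with deep neural networks: a strong baseline. \emph{IJCNN}, 2017.
\bibitem{WLLM} C. Wei, J. Lee, Q. Liu, T. Ma. Regularization matters: generalization and optimization of neural nets v.s.\ their induced kernel. \emph{NeurIPS}, 2019.
\bibitem{WJ} Y. Wen, A. Jacot. Which frequencies do CNNs need? Emergent bottleneck structure in feature learning. \emph{ICML}, 2024.
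\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\subsection*{Additional notation}
The letter $c$ denotes a constant and $\eta_K$ a sequence tending to zero. Both depend only on the two processes and may change from line to line. Let $\wh P_{\bx}$ be the empirical distribution of the $n$ zero-padded windows of length $K$ in $\bx$. Writing $Qg=\int g\,dQ$, we have $\GAP_g(\bx)=\wh P_{\bx}g$. The $1$-Wasserstein distance is denoted by $\mathcal W$, so that $|Qg-Q'g|\le\Lip(g)\mathcal W(Q,Q')$.

For $v\in\mathcal V$, let $Q_v$ be the law of $K$ consecutive values of the centered stationary Gaussian process with spectral density $v^2$. The Toeplitz covariance matrix of a spectral density $f$ is $\Sigma_n(f)$.

\section{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}

After rescaling, we may assume $\E e^{Z_0^2}\le2$. If $0\le b_m\le b$ and $\sum_mb_m\le nb$, Jensen's inequality gives $\E\exp(\sum_mb_mZ_m^2/b)\le2^n$. Hence, for $M>0$,
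\begin{equation}\label{eq:quad}
\P\Big(\sum_mb_mZ_m^2>(M+1)nb\Big)\le e^{-Mn}.
\end{equation}
The same holds for $G_m/2$ in place of $Z_m$. Since $X_t^2\le c(1+\sum_i\alpha_iZ_{t-i}^2+G_t^2)$, there are constants $c_M$ with
\begin{equation}\label{eq:energy}
\P_j\big(\|\bX\|^2>c_Mn\big)\le e^{-Mn}\qquad\text{for all }n.
\end{equation}
This remains true if some of the innovations entering each $X_t$ are replaced by zero.

Let $\bX_t=(X_t,\ldots,X_{t+K-1})$, without padding. Its \emph{core} consists of the integers in $[t+\sqrt K,\,t+K-1-\sqrt K]$. We use two modifications $\bY_t$ of this window. In the \emph{truncated} window, each $Z_m$ outside the core is replaced by zero. In the \emph{periodized} window, each $Z_m$ is replaced by $Z_{m'}$, where $t\le m'<t+K$ and $m'\equiv m$ modulo $K$.

\begin{lemma}\label{lem:dec}
The following holds in both classes and for both modifications.
\begin{enumerate}
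\item[(i)] Given $D,M,\delta>0$, let $K$ be sufficiently large and then $n$ sufficiently large. Every $g$ with $\Lip(g)\le D/\sqrt K$ satisfies
$\P\big(|\GAP_g(\bX)-n^{-1}\sum_{t=1}^ng(\bY_t)|>\delta\big)\le2e^{-Mn}$.
\item[(ii)] For measurable $h$, we have $\E\exp\big(\sum_{t=1}^nh(\bY_t)\big)\le\big(\E e^{Kh(\bY_1)}\big)^{n/K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Neither modification changes an innovation in the core. For a given lag $i$, at most $\min\{K,|i|+2\sqrt K+2\}$ positions $s$ in the window have $s-i$ outside the core. The Cauchy--Schwarz inequality and dominated convergence therefore give deterministic $b_m\ge0$ with
\[
\|\bX_t-\bY_t\|^2\le\sum_mb_mZ_{t+m}^2,\qquad\sum_mb_m\le c\sum_i\alpha_i\min\{K,|i|+2\sqrt K+2\}\le K\eta_K .
\]
Sum over $t\le n$ and apply \eqref{eq:quad} with $b=K\eta_K$. Outside an event of probability $e^{-Mn}$, we obtain $n^{-1}\sum_t|g(\bX_t)-g(\bY_t)|\le D\sqrt{(M+1)\eta_K}$. Padding alters at most $K$ windows. By stationarity and \eqref{eq:energy}, it changes the average by at most $D\sqrt{Kc_M/n}$, outside another such event. This proves (i).

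For (ii), split the sum according to $t$ modulo $K$ and apply H\"older's inequality, as in the blocking argument of \cite{Hoe}. The windows within each residue class are i.i.d.
\end{proof}

Let $\wt p_{j,K}$ be the density of a truncated window in class $j$.

\begin{lemma}\label{lem:dens}
Let $n=qK$, and let $p$ be $p_{j,n}$ or $\wt p_{j,K}^{\otimes q}$. For all $\bx\in\R^n$,
\begin{gather}
|\log p(\bx)|\le c(n+\|\bx\|^2),\qquad\|\nabla\log p(\bx)\|\le c(\sqrt n+\|\bx\|),\label{eq:reg}\\
p_{j,n}(\bx)\ge e^{-\eta_K(n+\|\bx\|^2)}\,\wt p_{j,K}^{\otimes q}(\bx).\label{eq:comp}
\end{gather}
\end{lemma}

\begin{proof}
In both cases $p$ is the density of $\bS+\tau(G_1,\ldots,G_n)$, where $\bS$ is a function of the innovations and $\E\|\bS\|^2\le cn$. Thus $p=(2\pi\tau^2)^{-n/2}\mathcal Z$ with $\mathcal Z(\bx)=\E e^{-\|\bx-\bS\|^2/(2\tau^2)}$. Jensen's inequality gives $e^{-c(n+\|\bx\|^2)}\le\mathcal Z(\bx)\le1$.

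Let $\E_{\bx}$ be the expectation after reweighting by $e^{-\|\bx-\bS\|^2/(2\tau^2)}/\mathcal Z(\bx)$. Then $\E_{\bx}e^{\|\bx-\bS\|^2/(2\tau^2)}=1/\mathcal Z(\bx)$ and $\E_{\bx}e^{Z_1^2+\dots+Z_n^2}\le2^n/\mathcal Z(\bx)$. By Jensen's inequality again,
\begin{equation}\label{eq:post}
\E_{\bx}\|\bx-\bS\|^2+\E_{\bx}\sum_{m=1}^nZ_m^2\le c(n+\|\bx\|^2).
\end{equation}
Since $\nabla\log p(\bx)=\E_{\bx}(\bS-\bx)/\tau^2$, this proves \eqref{eq:reg}.

Now let $\bS$ be the true signal, let $\wt\bS$ be the signal in the $q$ consecutive truncated windows, and let $\wt\E_{\bx}$ be the reweighting by $\wt\bS$. We have $\|\bS-\wt\bS\|^2\le c\sum_mb_mZ_m^2$, where $b_m$ is the sum of $\alpha_{t-m}$ over those $t\in\{1,\ldots,n\}$ whose block does not have $m$ in its core. As before, $\sum_mb_m\le n\eta_K$. If $m$ belongs to some core, then $b_m\le\sum_{|i|>\sqrt K}\alpha_i$. Otherwise, $Z_m$ is independent of $\wt\bS$ and keeps its law under the reweighting. With \eqref{eq:post}, this gives $\wt\E_{\bx}\|\bS-\wt\bS\|^2\le\eta_K(n+\|\bx\|^2)$. Finally,
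\begin{align*}
\log\frac{p_{j,n}(\bx)}{\wt p_{j,K}^{\otimes q}(\bx)}
&=\log\wt\E_{\bx}\exp\frac{\|\bx-\wt\bS\|^2-\|\bx-\bS\|^2}{2\tau^2}\\
&\ge-\frac1{2\tau^2}\wt\E_{\bx}\big[2\|\bx-\wt\bS\|\,\|\bS-\wt\bS\|+\|\bS-\wt\bS\|^2\big],
\end{align*}
and the Cauchy--Schwarz inequality yields \eqref{eq:comp}.
\end{proof}

Let $(\pi_0,\pi_1)$ be either $(p_{0,K},p_{1,K})$ or $(\wt p_{0,K},\wt p_{1,K})$. Choose $s\in[0,1]$ to minimize $\int\pi_0^{1-s}\pi_1^s$, and write the minimum as $e^{-K\Gamma}$. We denote $\Gamma$ by $C_K$ for the first pair and by $\wt C_K$ for the second. By \eqref{eq:reg}, both Kullback--Leibler divergences between $\pi_0$ and $\pi_1$ are at most $KB_0$, for some $B_0>0$ independent of $K$. Jensen's inequality gives
\begin{equation}\label{eq:Gamma}
0\le\Gamma\le\min\{s,1-s\}B_0 .
\end{equation}

\begin{lemma}\label{lem:ach}
Let $B\ge B_0$ and $\varepsilon>0$, let $K$ be sufficiently large, and put $h=[K^{-1}\log(\pi_1/\pi_0)]_B$. There are a ball $\mathcal B\subset\R^K$, $\zeta>0$ and $n_0$ with the following property. If $g:\R^K\to[-B,B]$ is measurable and $U=\{\bx\in\mathcal B:|g(\bx)-h(\bx)|>\zeta\}$ has volume at most $\zeta$, then for $n\ge n_0$,
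\[
\max\big\{\E_0e^{sn\GAP_g(\bX)},\ \E_1e^{-(1-s)n\GAP_g(\bX)}\big\}\le e^{-n(\Gamma-\varepsilon)}.
\]
In particular, $\err_n(g)\le e^{-n(\Gamma-\varepsilon)}$.
\end{lemma}

\begin{proof}
Put $M=2B$, $\delta=\varepsilon/4$ and $\delta'=\delta/(8B)$. Let $\mathcal B=\{\|\bx\|^2\le DK\}$, where $D=c_M\max\{1,1/\delta'\}$. Let $\bar h$ be the composition of $h$ with the projection onto $\mathcal B$. By \eqref{eq:reg}, $\Lip(\bar h)\le c(1+\sqrt D)/\sqrt K$.

If $\|\bX\|^2\le c_Mn$, at most $\delta'n$ windows lie outside $\mathcal B$. Given the innovations, disjoint windows are independent and have densities bounded by $(2\pi\tau^2)^{-K/2}$. The argument for Lemma~\ref{lem:dec}(ii) thus gives, with $a=(M+1)/\delta'$,
\[
\E\exp\Big(a\sum_{t\le n}\mathbf 1_U(\bX_t)\Big)\le\big(1+\zeta(2\pi\tau^2)^{-K/2}e^{aK}\big)^{n/K}\le2^n
\]
for small $\zeta\le\delta/4$. So at most $\delta'n$ windows lie in $U$, outside an event of probability $e^{-Mn}$. For large $n$, at most $\delta'n$ windows are padded. Outside these two events, $|\GAP_g-\GAP_{\bar h}|\le6B\delta'+\zeta\le\delta$.

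Apply Lemma~\ref{lem:dec} to $\bar h$ and the truncated windows. We obtain
\[
\E_0e^{sn\GAP_g(\bX)}\le e^{2\delta n}\big(\E_0e^{sK\bar h(\bY_1)}\big)^{n/K}+4e^{-Bn}.
\]
On $\mathcal B$, we have $e^{sK\bar h}\le(\pi_1/\pi_0)^s+e^{-sKB}$, and $\wt p_{0,K}\le e^{\eta_K(1+D)K}\pi_0$ by \eqref{eq:comp}. Using \eqref{eq:energy} outside $\mathcal B$, and then \eqref{eq:Gamma},
\[
\E_0e^{sK\bar h(\bY_1)}\le e^{\eta_K(1+D)K}\big(e^{-K\Gamma}+e^{-sKB}\big)+e^{-KB}\le e^{-K(\Gamma-\delta)}
\]
for large $K$. This proves the bound for class $0$, and class $1$ is symmetric. The last claim follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Apply Lemma~\ref{lem:ach} to the truncated pair with $g=h$, and put $H=n\GAP_h$. By H\"older's inequality,
\[
\int p_{0,n}^{1-s}p_{1,n}^s=\int\big(p_{0,n}e^{sH}\big)^{1-s}\big(p_{1,n}e^{-(1-s)H}\big)^s\le e^{-n(\wt C_K-\varepsilon)}.
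\]
Hence $\liminf_nC_n\ge\limsup_K\wt C_K$. Also, $e_n^*\le e^{-nC_n}$.

For the converse, Chernoff's theorem \cite{Che} states that $\int\min_j\wt p_{j,K}^{\otimes q}=e^{-qK\wt C_K+o(q)}$ as $q\to\infty$. Let $n=qK$ and $M=B_0+1$. By \eqref{eq:comp} and \eqref{eq:energy},
\[
2e_n^*\ge e^{-\eta_K(1+c_M)n}\big(e^{-n\wt C_K+o(n)}-e^{-Mn}\big).
\]
Since $e_n^*$ is nonincreasing in $n$, it follows that $\limsup_n(-n^{-1}\log e_n^*)\le\liminf_K\wt C_K$. Thus $C_n$, $\wt C_n$ and $-n^{-1}\log e_n^*$ have a common limit $C\le B_0$. The second assertion follows from Lemma~\ref{lem:ach} with $g=h$.
\end{proof}

Under Assumption~\ref{ass:gauss}, a Gaussian integral gives
\[
C_n=\max_s\frac1{2n}\log\frac{\det\Sigma_n(sf_0+(1-s)f_1)}{(\det\Sigma_n(f_0))^s(\det\Sigma_n(f_1))^{1-s}}.
\]
Szeg\H o's theorem \cite{GS} states that $n^{-1}\log\det\Sigma_n(f)\to\langle\log f\rangle$ for $f\in\mathcal V$. The functions of $s$ above are concave with a continuous limit, so they converge uniformly. Hence $C=C([0,\pi])$.

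\section{Technical lemmas}

Define the gain of a network by
\[
\Lambda(\theta)=\frac1{\sqrt{2\pi}}\,\|\mathbf a\|\,\|W^{(1)}\|\prod_{l=2}^L\sqrt{k_l}\,\|W^{(l)}\| .
\]
By the inequality between arithmetic and geometric means,
\begin{equation}\label{eq:bal}
\Omega(\theta)\ge c_{\mathrm{arch}}\Lambda(\theta)^{2/(L+1)},
\end{equation}
where $c_{\mathrm{arch}}>0$ depends only on $L,k_2,\ldots,k_L$, with equality if all $L+1$ weight norms agree. When $\Lambda(\theta)>0$, positive homogeneity of $\sigma$ allows us to reach equality by rescaling weights and biases, without changing $g_\theta$ or $\Lambda(\theta)$.

\begin{lemma}\label{lem:spectral}
Every FCN satisfies $\Lip(g_\theta)\le\sqrt{2\pi}\Lambda(\theta)$ and
\[
|Q_vg_\theta-Q_{v'}g_\theta|\le\Lambda(\theta)\,\|v-v'\|_{L^2(\mu_\theta)}\qquad\text{for all }v,v'\in\mathcal V.
\]
\end{lemma}

\begin{proof}
Couple the two processes by passing the same white noise through the filters whose transfer functions are the even extensions of $v$ and $v'$, as in \cite{GNS}. They are jointly stationary, and their difference has spectral density $(v-v')^2$. For integrable random variables, use the norm
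\[
\|\xi\|_\pm=\max\{\E\sigma(\xi),\E\sigma(-\xi)\}=\tfrac12(\E|\xi|+|\E\xi|).
\]
It dominates $|\E\xi|$, and equals $(\E\xi^2/2\pi)^{1/2}$ if $\xi$ is centered Gaussian. Since $\sigma(z)-\sigma(z')$ lies between $0$ and $z-z'$, we also have $\|\sigma(\xi)-\sigma(\xi')\|_\pm\le\|\xi-\xi'\|_\pm$.

Let $d_i^{(l)}$ be the norm of the difference between the two activations in channel $i$ of layer $l$. It does not depend on time. Biases cancel in the differences of preactivations, so
\[
\|d^{(1)}\|\le\frac{\|W^{(1)}\|}{\sqrt{2\pi}}\|v-v'\|_{L^2(\mu_\theta)},\qquad d_i^{(l)}\le\sum_{h,i'}|(W^{(l)}_h)_{ii'}|\,d^{(l-1)}_{i'}.
\]
By the Cauchy--Schwarz inequality, $\|d^{(l)}\|\le\sqrt{k_l}\|W^{(l)}\|\|d^{(l-1)}\|$ and $|Q_vg_\theta-Q_{v'}g_\theta|\le\|\mathbf a\|\|d^{(L)}\|$. This proves the second claim. For two deterministic windows $\bx,\bx'$, the same recursion applies to the largest absolute difference over time, starting from $d_i^{(1)}\le\|\bw_i\|\|\bx-\bx'\|$. This proves the first claim.
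\end{proof}

\begin{lemma}\label{lem:embed}
Let $g(\bx)=b+\sum_{i=1}^ma_i\sigma(\bw_i^\top\bx)$ on $\R^k$, and let $M,\delta>0$. Every architecture with $k_1\ge k$ and $m_1\ge m$ contains a network with $\Lambda(\theta)=(2\pi)^{-1/2}\sum_i|a_i|\|\bw_i\|$ such that, for large $n$,
\[
|\GAP_{g_\theta}(\bx)-\GAP_g(\bx)|\le\delta\qquad\text{whenever }\|\bx\|^2\le c_Mn.
\]
The function $g_\theta$ does not depend on $n$ or on the layer widths.
\end{lemma}

\begin{proof}
Discard zero terms and rescale so that $|a_i|=\|\bw_i\|$. Set all unused weights to zero. This settles $L=1$. For $L\ge2$, let $U_t=g(x_t,\ldots,x_{t+k-1})$ and $\bar U_t=k_2^{-1}\sum_{h<k_2}U_{t+h}$. Let the second layer compute $\sigma(D+\bar U_t)$ in one channel, and let every later layer average $k_l$ consecutive values of this channel. Take output weight $1$ and output bias $-D$. Then $\sqrt{k_2}\|W^{(2)}\|=\|(a_i)\|$ and $\sqrt{k_l}\|W^{(l)}\|=1$ for $l>2$, which gives the stated gain.

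The later ReLUs act as the identity, and $0\le\sigma(D+\bar U_t)-D-\bar U_t\le\bar U_t^2/D$. If $\|\bx\|^2\le c_Mn$, then $\sum_{t\le n+2K}U_t^2=O(n)$. The second-layer ReLU therefore changes the pooled output by $O(1/D)$. The moving averages change it by at most $2K\max_t|U_t|/n=O(n^{-1/2})$. Choose $D$ large.
\end{proof}

\begin{lemma}\label{lem:change}
Under Assumption~\ref{ass:gauss}, for $v,v'\in\mathcal V$, $t\in[0,1)$ and $\zeta>0$,
\[
\P_j\big(\mathcal W(\wh P_{\bX},(1-t)Q_v+tQ_{v'})\le\zeta\big)\ge\exp\big(-n[(1-t)I_j(v)+tI_j(v')]-o(n)\big).
\]
\end{lemma}

\begin{proof}
Let $\mathbb Q=\mathcal N(0,\Sigma)$, where $\Sigma$ is block diagonal with blocks $\Sigma_{n-\lfloor tn\rfloor}(v^2)$ and $\Sigma_{\lfloor tn\rfloor}(v'^2)$. Gaussian processes with a spectral density are ergodic, so the event $E$ in the statement has $\mathbb Q(E)\to1$. The divergence of $\mathbb Q$ from $\mathcal N(0,\Sigma_n(f_j))$ is
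\[
\mathrm{KL}=\tfrac12\big(\operatorname{tr}(\Sigma_n(f_j)^{-1}\Sigma)-n-\log\det\Sigma+\log\det\Sigma_n(f_j)\big).
\]
We use Szeg\H o's theorem and two standard facts \cite{GS,Gray}. The Frobenius norm of $\Sigma_n(f_j)^{-1}-\Sigma_n(1/f_j)$ is $o(\sqrt n)$, and $n^{-1}\operatorname{tr}(\Sigma_n(f)\Sigma_n(f'))\to\langle ff'\rangle$ for bounded $f,f'$. They give $\mathrm{KL}/n\to(1-t)I_j(v)+tI_j(v')$. The claim follows from the data processing inequality $\mathbb Q(E)\log(1/\P_j(E))\le\mathrm{KL}+\log2$.
\end{proof}

\begin{lemma}\label{lem:minimax}
For every Borel set $A$, we have $C(A)=\min_{v\in\mathcal V}\max_j\langle\mathbf 1_A\iota(v/u_j)\rangle$.
\end{lemma}

\begin{proof}
The pointwise minimizer of $(1-s)\iota(v/u_0)+s\iota(v/u_1)$ is $v_s=((1-s)/f_0+s/f_1)^{-1/2}$. Integrating the minimum over $A$ gives the function maximized in \eqref{eq:CA}. This proves that $C(A)$ is a lower bound. That function is concave and vanishes at $s=0,1$, so it has an interior maximizer. There its derivative $\langle\mathbf 1_A(\iota(v_s/u_1)-\iota(v_s/u_0))\rangle$ is zero, and $v_s$ attains the bound.
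\end{proof}

\section{Proofs for Section~\ref{sec:fcn}}\label{app:main}

For $0\le\delta<C-r$, let $T_\delta$ be the value of \eqref{eq:WF} with $2$ replaced by $2+4\delta$ and $r$ by $r+\delta$, keeping $\beta$ fixed. It is positive, because $(u_0,u_1)$ is feasible. The next proof also shows that
\begin{equation}\label{eq:T}
T_\delta<\infty,\qquad T_\delta\downarrow T_0\quad\text{as }\delta\downarrow0.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:WF}]
Let $\mathcal V_0$ consist of the functions lying between $u_0$ and $u_1$. Pointwise projection of a pair onto $\mathcal V_0$ increases neither $I_j(v_j)$ nor $|v_1-v_0|$. On $\mathcal V_0$, the $I_j$ are Lipschitz for $\|\cdot\|_\infty$. By Lemma~\ref{lem:minimax}, a feasible pair in $\mathcal V_0$ therefore satisfies
\[
C\le\max_jI_j(v_0)\le r+\delta+c\|v_1-v_0\|_\infty .
\]
So the denominators are bounded below and $T_\delta<\infty$. The set $\mathcal V_0$ is weakly compact in $L^2$. On it, $I_j$ and $\|\cdot\|_\infty$ are convex and lower semicontinuous, hence weakly lower semicontinuous. It follows that the maximum is attained in $\mathcal V_0$. It also follows that a weak limit of maximizers as $\delta\downarrow0$ is feasible for $\delta=0$ and has value at least $\lim_\delta T_\delta$. This proves \eqref{eq:T}.

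For $r=0$, only $(u_0,u_1)$ is feasible, and all claims are immediate. Let $r>0$. The solutions are the feasible maximizers of the concave function
\[
\Psi(v_0,v_1)=2-\beta I_0(v_0)-\beta I_1(v_1)-T_0\|v_1-v_0\|_\infty .
\]
If $\beta>0$, it is strictly concave and the solution is unique. If $\beta=0$, each solution has $I_j(v_j)=r$ for both $j$, since otherwise we could move $v_j$ toward $v_{1-j}$. By strict convexity of $I_j$, the midpoint of two different solutions would violate this. Moreover, $v_0^*=u_0$ is impossible, because moving $v_0^*$ a small fraction $t$ of the way to $v_1^*$ would increase $\Psi$ by $tT_0\Delta_*-O(t^2)$.

Consider two operations on the solution. The first replaces $v_j^*$ by the point of $[v_{1-j}^*-\Delta_*,v_{1-j}^*+\Delta_*]$ nearest to $u_j$. The second replaces $(v_0^*,v_1^*)$ by $(u_0,u_1)$ on $\{\Delta\le\Delta_*\}$. Neither increases $I_0$, $I_1$ or the distance. By uniqueness, both leave the solution unchanged, which gives the remaining claims.
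\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
Put $\kappa=\log(1/\lambda_n)\to\infty$. Fix $\delta\in(0,C-r)$ and write $T=T_\delta$. Steps 1--3 construct a comparison network, and thereby $k_*$ and $m_*$, for this $\delta$. Steps 5 and 6 specify how small $\delta$ must be, independently of the architecture.

\paragraph{Step 1: an affine rule on amplitudes.}
For $v\in L^\infty[0,\pi]$, set
\[
F(v)=\inf\big\{T\|v-v_0\|_\infty-1-2\delta+\beta I_0(v_0):v_0\in\mathcal V,\ I_0(v_0)\le r+\delta\big\}.
\]
This function is finite, convex and $T$-Lipschitz. By the definition of $T$, it dominates the concave function $1+2\delta-\beta I_1$ on the convex set $\{I_1\le r+\delta\}$. Separate the open epigraph of $F$ from the hypograph of this concave function. The hyperplane is not vertical, since $F$ is finite everywhere. We obtain a continuous affine functional $\phi$ between the two functions. As $\phi\le F$, its linear part has norm at most $T$. For $j=0,1$,
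\begin{equation}\label{eq:phi}
y_j\phi(v)\ge1+2\delta-\beta I_j(v)\qquad\text{whenever }v\in\mathcal V,\ I_j(v)\le r+\delta.
\end{equation}

\paragraph{Step 2: estimating the amplitude from windows.}
Let $k=Jq$. Order the real orthonormal Fourier basis of $\R^k$ by frequency, so that vector $m\in\{0,\ldots,k-1\}$ has frequency $\omega_m=2\pi\lceil m/2\rceil/k$. Split it into $J$ consecutive groups of size $q$, with orthogonal projections $\Pi_1,\ldots,\Pi_J$. The frequencies of group $i$ lie in $[\pi(i-1)/J,\pi i/J]$. For $\bx\in\R^k$, let $V(\bx)$ be the step function equal to $\|\Pi_i\bx\|/\sqrt q$ on this interval.

Let $\bY_t$ be the periodized windows of length $k$ in class $j$. Their covariance matrix is circulant, and the Fourier coordinates of $\bY_1$ are $u_j(\omega_m)\xi_m$ with independent standard normal $\xi_m$. Let $\chi_i^2$ be the mean of $\xi_m^2$ over group $i$. On interval $i$, we then have $V(\bY_1)/u_j=z\chi_i$, where $|\log z|\le\eta_J$ by uniform continuity of $\log u_j$. Since $\iota(\chi)\ge(\chi-1)^2/2$, we have $\chi^2\le4\iota(\chi)+2$, and so
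\[
\iota(z\chi_i)=\iota(\chi_i)+\tfrac12(z^2-1)\chi_i^2-\log z\le(1+\eta_J)\iota(\chi_i)+\eta_J .
\]
The Chernoff bounds for the chi-squared law give $\P(q\,\iota(\chi_i)>a)\le2e^{-a}$. Hence $\E e^{sq\iota(\chi_i)}\le2/(1-s)$ for $0\le s<1$.

Fix $\eta\in(0,1)$ such that
\begin{equation}\label{eq:eta}
(1-\eta)(r+\delta)-\eta>r,\qquad\beta\eta(1+r+\delta)<\delta.
\end{equation}
Taking first $J$ and then $q$ large, we obtain
\[
\E_j\exp\big((1-\eta)kI_j(V(\bY_1))\big)\le e^{k\eta/2}(4/\eta)^J\le e^{k\eta}.
\]
Put $\bar V=n^{-1}\sum_{t\le n}V(\bY_t)$, which lies in $\mathcal V$ almost surely, and $\mathcal I=I_j(\bar V)$. Convexity of $I_j$ and Lemma~\ref{lem:dec}(ii) yield
\begin{equation}\label{eq:mgf}
\E_je^{(1-\eta)n\mathcal I}\le e^{\eta n}.
\end{equation}
The function $\phi\circ V$ has Lipschitz constant at most $T\sqrt J/\sqrt k$. Apply Lemma~\ref{lem:dec}(i) with $M=r+1$, increasing $q$ if necessary. Since $\phi$ is affine,
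\begin{equation}\label{eq:phiV}
\P_j\big(|\GAP_{\phi\circ V}(\bX)-\phi(\bar V)|>\delta/3\big)\le2e^{-Mn}
\end{equation}
for large $n$. We set $k_*=k$.

\paragraph{Step 3: the comparison network.}
Write $\phi(V(\bx))=b+\sum_i\phi_i\|\Pi_i\bx\|/\sqrt q$, where $\sum_i|\phi_i|\le T$. For $\bw\sim\mathcal N(0,\Pi_i/q)$,
\[
\|\Pi_i\bx\|/\sqrt q=\sqrt{2\pi}\,\E\sigma(\bw^\top\bx),\qquad\E\|\bw\|\le1.
\]
Replace $\bw$ by its conditional expectation given a finite partition. This does not increase $\E\|\bw\|$, and it changes $\bw$ arbitrarily little in $L^1$. For every $\zeta>0$, we thus obtain a function $g$ as in Lemma~\ref{lem:embed} with
\[
\sum_i|a_i|\|\bw_i\|\le\sqrt{2\pi}\,T,\qquad|g(\bx)-\phi(V(\bx))|\le\zeta\|\bx\|.
\]
Choose $\zeta\sqrt{kc_M}\le\delta/3$, and let $m_*$ be the number of terms of $g$. Lemma~\ref{lem:embed}, with accuracy $\delta/3$, gives a network score $g^\circ$ of gain at most $T$ in each architecture allowed by the theorem.

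Let $\mathcal E$ be the event that $\mathcal I\le r+\delta$ and $|\GAP_{g^\circ}(\bX)-\phi(\bar V)|\le\delta$. By \eqref{eq:energy} and \eqref{eq:eta}--\eqref{eq:phiV}, there is $r'>r$ with $\P_j(\mathcal E^c)\le e^{-nr'}$ for large $n$. On $\mathcal E$, \eqref{eq:phi} gives $y_j\GAP_{g^\circ}(\bX)\ge1+\delta-\beta\mathcal I$. As $\ell(z)\le e^{-z}$,
\[
\E_j\big[\ell(\kappa y_j\GAP_{g^\circ}(\bX))\mathbf 1_{\mathcal E}\big]\le\lambda_ne^{-\kappa\delta}\,\E_j\big[e^{\kappa\beta\mathcal I}\mathbf 1_{\{\mathcal I\le r+\delta\}}\big]=o(\lambda_n).
\]
The last step is clear if $\beta=0$. If $\beta>0$, then $\kappa\beta/n\to1$. By \eqref{eq:mgf}, the last expectation is then at most $e^{n\eta(1+r+\delta)+o(n)}$, and \eqref{eq:eta} applies.

If $r=R$, then w.h.p.\ no training series falls in $\mathcal E^c$. Otherwise, $\lambda_n=e^{-nr+o(n)}$. In this case, use $\ell(z)\le1+|z|$ and the fact that every moment of $\GAP_{g^\circ}(\bX)$ is bounded in $n$. H\"older's inequality bounds the expected loss on $\mathcal E^c$ by $O(\kappa e^{-nr''})$ for every $r''<r'$, so it is $o(\lambda_n)$. In both cases, the training loss of $\kappa g^\circ$ is $o_{\P}(\lambda_n)$.

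After balancing its layers, $\kappa g^\circ$ has objective at most $\lambda_n\big(c_{\mathrm{arch}}(\kappa T)^{2/(L+1)}+o_{\P}(1)\big)$. Put $\bar g=g_{\wh\theta}/\kappa$ and $\wh\mu=\mu_{\wh\theta}$. Comparing objectives and using \eqref{eq:bal}, we obtain
\begin{equation}\label{eq:apriori}
\frac{\Lambda(\wh\theta)}\kappa\le T+o_{\P}(1),\qquad\frac1{2N}\sum_{j,i}\ell\big(\kappa y_j\GAP_{\bar g}(\bX^{j,i})\big)\le\kappa^2e^{-\kappa}\quad\text{w.h.p.}
\end{equation}
In particular, Lemma~\ref{lem:spectral} gives $\Lip(\bar g)\le3T$ w.h.p.

\paragraph{Step 4: margins of the trained network.}
We claim that for every fixed $v\in\mathcal V$ with $I_j(v)\le r$,
\begin{equation}\label{eq:margin}
y_jQ_v\bar g\ge1-\beta I_j(v)-o_{\P}(1).
\end{equation}
First let $v=u_j$ or $I_j(v)<r$. Fix $\zeta>0$, and let $\pi_n$ be the probability in class $j$ that $\mathcal W(\wh P_{\bX},Q_v)\le\zeta$. We show that w.h.p.\ at least a fraction $\pi_n/2$ of the training series of class $j$ have this property. If $v=u_j$, then $\pi_n\to1$ by ergodicity, and Markov's inequality applies to the remaining fraction. If $I_j(v)<r$, then $N\pi_n\to\infty$ by Lemma~\ref{lem:change}, and Chebyshev's inequality applies. In both cases, $\log(1/\pi_n)\le\kappa(\beta I_j(v)+o(1))$. Now \eqref{eq:apriori} gives, w.h.p.,
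\[
\ell\big(\kappa(y_jQ_v\bar g+3T\zeta)\big)\le4\kappa^2e^{-\kappa}/\pi_n\le e^{-\kappa(1-\beta I_j(v)-o(1))}.
\]
The right side tends to zero, because $\beta I_j(v)<1$. Since $\ell(z)\ge e^{-z}/2$ for $z\ge0$ and $\zeta$ is arbitrary, \eqref{eq:margin} follows. If $I_j(v)=r>0$, apply this result to $(1-t)v+tu_j$, and let $t\downarrow0$ using Lemma~\ref{lem:spectral}.

\paragraph{Step 5: proof of (i).}
Let $v_0\in\mathcal V$ be fixed with $I_0(v_0)\le I_0(v_0^*)$. Add \eqref{eq:margin} for $v_0$ and for $v_1^*$, and apply Lemma~\ref{lem:spectral}. This gives
\[
T_0\Delta_*\le2-\beta I_0(v_0)-\beta I_1(v_1^*)\le T\|v_1^*-v_0\|_{L^2(\wh\mu)}+o_{\P}(1).
\]
Put $\gamma=1-(T_0/T_\delta)^2+\delta$, which tends to zero with $\delta$ by \eqref{eq:T}. Then w.h.p.
\begin{equation}\label{eq:tight}
\int(v_1^*-v_0)^2\,d\wh\mu\ge(1-\gamma)\Delta_*^2 .
\end{equation}
Take $v_0=v_0^*$ and recall that $|v_1^*-v_0^*|=\min\{\Delta,\Delta_*\}$. For $0<\zeta<\Delta_*$, we have $\Delta_*^2-(\Delta_*-\zeta)^2\ge\zeta\Delta_*$. Hence w.h.p.
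\begin{equation}\label{eq:supp}
\wh\mu\{\Delta<\Delta_*-\zeta\}\le\gamma\Delta_*/\zeta .
\end{equation}
For small $\delta$, this proves the first assertion.

Now let $r>0$, $\zeta\in(0,1)$ and $E=[0,\omega]$. For either sign, put
\[
h=\pm(\mathbf 1_E-\mu_*(E))-\zeta,\qquad v_0=v_0^*+th\,(v_1^*-v_0^*).
\]
The derivative of $\iota(v/u_0)$ at $v_0^*$ is $\psi=v_0^*/f_0-1/v_0^*$, which has the sign of $v_0^*-u_0$. By Lemma~\ref{lem:WF}, $(v_1^*-v_0^*)\psi=\Delta_*|\psi|$. Since $\int h\,d\mu_*=-\zeta$,
\[
I_0(v_0)=I_0(v_0^*)-t\zeta\Delta_*\langle|\psi|\rangle+O(t^2).
\]
We can therefore fix $t\in(0,\zeta)$, independently of $\delta$, such that $v_0\in\mathcal V$ and $I_0(v_0)\le I_0(v_0^*)$. As $|v_1^*-v_0|\le\Delta_*|1-th|$ and $|h|\le2$, \eqref{eq:tight} implies
\[
1-\gamma\le1-2t\int h\,d\wh\mu+4t^2 .
\]
If $\gamma\le2t\zeta$, this gives $\int h\,d\wh\mu\le3\zeta$. Using both signs, $|\wh\mu(E)-\mu_*(E)|\le4\zeta$ w.h.p. Apply this on a finite grid whose cells have $\mu_*$-mass at most $\zeta$. Monotonicity bounds the supremum in (i) by $5\zeta$.

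\paragraph{Step 6: the lower bound in (ii).}
Let $A$ be a fixed Borel set, $t\in(0,1)$ and $\bar I=\max_jI_j(u_{1-j})$. We show the implication
\begin{equation}\label{eq:transfer}
T\|\Delta\mathbf 1_{A^c}\|_{L^2(\wh\mu)}\le t/4\ \text{ w.h.p.}\quad\Longrightarrow\quad\err_n(\bar g)\ge e^{-n(C(A)+t\bar I)-o(n)}\ \text{ w.h.p.}
\end{equation}
Let $v$ attain the minimum in Lemma~\ref{lem:minimax}, and put $z_j=v\mathbf 1_A+u_j\mathbf 1_{A^c}$. Then $I_j(z_j)\le C(A)$ and $|z_1-z_0|=\Delta\mathbf 1_{A^c}$. By Lemma~\ref{lem:spectral} and \eqref{eq:apriori}, w.h.p.\ $Q_{z_1}\bar g-Q_{z_0}\bar g\le t/2$. Hence $y_jQ_{z_j}\bar g\le t/4$ for at least one $j$. For this $j$, \eqref{eq:margin} at $u_{1-j}$ gives, w.h.p.,
\[
y_j\big((1-t)Q_{z_j}+tQ_{u_{1-j}}\big)\bar g\le-t/2 .
\]
A test series of class $j$ is thus misclassified whenever $\wh P_{\bX}$ is within distance $t/(6T)$ of this mixture. For each $j$, this event does not depend on the training data, and Lemma~\ref{lem:change} bounds its probability from below. This proves \eqref{eq:transfer}.

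Take $A=\{\Delta\ge\Delta_*-\zeta\}$. The integrand in \eqref{eq:CA} is bounded, so $C(A)\le C(A_*)+\varepsilon/3$ for small $\zeta$. Choose $t\bar I\le\varepsilon/3$. By \eqref{eq:supp} and \eqref{eq:T}, the hypothesis of \eqref{eq:transfer} holds for small $\delta$. Since $\err_n(\bar g)=\err_n(g_{\wh\theta})$, the lower bound follows.

\paragraph{Step 7: the upper bound in (ii).}
We may assume $\varepsilon<r$. Choose $\zeta>0$ with $(1-3\zeta)r>r-\varepsilon/2$. By \eqref{eq:margin}, w.h.p.\ $Q_{u_0}\bar g<0<Q_{u_1}\bar g$. Together with $\Lip(\bar g)\le3T$, this bounds $|\bar g(0)|$ by a constant $D$.

By the Arzel\`a--Ascoli theorem, the class $\{g:\Lip(g)\le3T,\ |g(0)|\le D\}$ is totally bounded for the norm $\sup_{\bx}|g(\bx)|/(1+\|\bx\|^2)$. So there is a finite set $\mathcal H$, independent of $n$, such that w.h.p.\ some $h\in\mathcal H$ satisfies $|\GAP_{\bar g}-\GAP_h|\le\zeta$ on $\mathcal X=\{\|\bx\|^2\le c_Mn\}$.

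Let $E_{h,j}=\{\bx\in\mathcal X:y_j\GAP_h(\bx)\le\zeta\}$, and call this set large if $\P_j(E_{h,j})\ge e^{-n(r-\varepsilon/2)}$. By Chebyshev's inequality, w.h.p.\ every large set contains at least a fraction $\P_j(E_{h,j})/2$ of the training series of class $j$. If the $h$ approximating $\bar g$ had a large set, the training loss would be at least
\[
\tfrac14e^{-n(r-\varepsilon/2)}\ell(2\zeta\kappa)\ge\tfrac18e^{-n(r-\varepsilon/2)-2\zeta\kappa}.
\]
Since $\kappa\ge n(r-o(1))$, this contradicts \eqref{eq:apriori}. Every misclassified series of class $j$ in $\mathcal X$ belongs to $E_{h,j}$. Hence w.h.p.\ $\err_n(\bar g)\le e^{-n(r-\varepsilon/2)}+e^{-Mn}\le e^{-n(r-\varepsilon)}$.\qed

\section{Proofs for Sections~\ref{sec:window} and~\ref{sec:examples}}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Take $K$ so large that $C_K\ge C-\varepsilon/2$ and Lemma~\ref{lem:ach} applies to $(p_{0,K},p_{1,K})$ with $\varepsilon/2$. Let $\mathcal B$ and $\zeta$ be as in that lemma. The population risk
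\[
\mathcal R(g)=\frac12\int\big(\ell(g)p_{1,K}+\ell(-g)p_{0,K}\big)
\]
is minimized pointwise by $g^*=\log(p_{1,K}/p_{0,K})$. The densities are positive and continuous, and $\ell$ is strictly convex. At points of $\mathcal B$ where $|g-g^*|>\zeta$, the integrand therefore exceeds its minimum by at least a fixed positive amount. Consequently, there is $\xi>0$ such that $\mathcal R(g)\le\mathcal R(g^*)+4\xi$ implies that $[g/K]_B$ satisfies the hypothesis of Lemma~\ref{lem:ach}. It remains to prove this risk bound.

By \eqref{eq:reg}, $g^*$ is integrable in both classes. Networks with one hidden layer and a bounded nonconstant activation are dense in $L^1$ of any finite measure on $\R^K$ \cite[Theorem 1]{Hor}. We apply this to the activation $\sigma(z)-\sigma(z-1)$. A sufficiently wide FCN with receptive field $K$ represents any given such network: its first $L-1$ layers store the values $\sigma(\pm x_{t+h})$ in separate channels. Hence there is $\theta^\circ$ with $\mathcal R(g_{\theta^\circ})\le\mathcal R(g^*)+\xi$. Let $\lambda(\Omega(\theta^\circ)+1)\le\xi$.

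Comparison with the zero network shows that every $\theta$ in the theorem has $\lambda\Omega(\theta)\le\log2+\lambda$. By \eqref{eq:bal} and Lemma~\ref{lem:spectral}, $g_\theta$ and $g_{\theta^\circ}$ are $D$-Lipschitz for a deterministic $D$. Let $P_j$ be the law with density $p_{j,K}$, and put $U=\mathcal W(\wh P_{\bX},P_j)$. Let $\bar U_j$ be the mean of $U$ over the training series of class $j$. Since $\ell$ is $1$-Lipschitz, the empirical loss in \eqref{eq:window} differs from $\mathcal R$ by at most $D\max_j\bar U_j$ for both networks. If $\max_j\bar U_j\le\xi/D$, then
\[
\mathcal R(g_\theta)\le\mathcal R(g_{\theta^\circ})+2\xi+\lambda(\Omega(\theta^\circ)+1)\le\mathcal R(g^*)+4\xi .
\]

The ergodic theorem and boundedness in $L^2$ give $\E U\to0$. For concentration, we use the martingale argument of \cite{Kon}. Replacing $\bx$ by $\bx'$ changes $U$ by at most $(K/n)\sum_t|x_t-x_t'|$. Thus $U$ is Lipschitz in $Z_m$ with constant $b_m=(K/n)\sum_{t\le n}\alpha_{t-m}$, and in each of $G_1,\ldots,G_n$ with constant $K\tau/n$. The squares of these constants sum to at most $cK^2/n$.

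Reveal the variables one at a time. The martingale increment for $Z_m$ is bounded by $b_m(|Z_m|+\E|Z_m|)$, so it is conditionally sub-Gaussian with variance proxy $cb_m^2$. The same applies to the $G_t$. Hence $\E e^{a(U-\E U)}\le e^{ca^2K^2/n}$ for all real $a$. By independence of the series, $\P(\bar U_j>\xi/D)\le e^{-c_0Nn}$ as soon as $\E U\le\xi/(2D)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
(a) The function $\Delta^2$ is real analytic and not constant. So $A_*$, its set of maximizers, is finite and $C(A_*)=0$. By continuity, $\{\Delta\ge\Delta_*-\zeta\}$ lies within distance $\varepsilon$ of $A_*$ for small $\zeta$. Apply Theorem~\ref{thm:main}.

(b) Since $\langle f_0\rangle=\langle f_1\rangle$, the continuous function $\Delta$ has a zero. Therefore $\{0<\Delta<\Delta_*\}$ has positive measure. On this set the integrand in \eqref{eq:CA} is positive for $0<s<1$. Evaluating at an interior maximizer for $A_*$ gives $C(A_*)<C$. Take any $C'$ strictly between them.

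(c) Choose $r/C<b<b'<1$ with $b'C\le r+\varepsilon/3$. The functions $u_1$ and $\Delta$ are strictly decreasing. Suppose that $\Delta_*\le\Delta(\pi b')$. Then on $[0,\pi b]$,
\[
|v_1^*-v_0^*|/u_1\le\Delta(\pi b')/u_1(\pi b)\longrightarrow0\qquad(p\to\infty).
\]
All ratios $v_i^*/u_j$ lie in $[\nu_0/\nu_1,\nu_1/\nu_0]$, where $\iota$ is Lipschitz. Lemma~\ref{lem:minimax} with $v=v_0^*$ gives $bC=C([0,\pi b])\le r+o(1)$, which is false for large $p$. Hence $A_*\subset[0,\pi b']$ and $C(A_*)\le r+\varepsilon/3$. Since $\max\{1/N_n,\lambda_n\}=e^{-nr+o(n)}$, Theorem~\ref{thm:main} with $\varepsilon/3$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:AR}]
Choose $g(x)=b+a\sigma(x)$ with $\E_jg(X_1)=2y_j$. Lemma~\ref{lem:embed} gives, in every architecture, a comparison score $g^\circ$ with gain
\[
T=\frac{|a|}{\sqrt{2\pi}}=\frac{4\sqrt{1-\vartheta^2}}{\nu_1-\nu_0}.
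\]
The map $\GAP_g$ is $O(n^{-1/2})$-Lipschitz and $f_j$ is bounded. By Gaussian concentration and \eqref{eq:energy}, $y_j\GAP_{g^\circ}(\bX)\ge3/2$ outside an event of probability $e^{-nr'}$, for some $r'>0$. The argument of Step 3, with $r=\beta=0$, therefore gives \eqref{eq:apriori} with this $T$. The proofs of \eqref{eq:margin} and \eqref{eq:transfer} used the comparison network only through \eqref{eq:apriori}, so both statements hold.

The numbers $C$ and $\bar I$ do not depend on $\vartheta$. Fix $A=[0,\omega_0]$ with $\omega_0>0$, and $t\in(0,1)$, such that $C(A)+t\bar I<\varepsilon$. Then
\[
T\sup_{A^c}\Delta\le\frac{4\sqrt{1-\vartheta^2}}{|1-\vartheta e^{\mathrm i\omega_0}|}\longrightarrow0\qquad(\vartheta\uparrow1).
\]
For $\vartheta$ close to one, the hypothesis of \eqref{eq:transfer} holds for every architecture.
\end{proof}

\end{document}
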